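# On the Dimension of Martin-Löf Non-Convergence of Solomonoff's Universal Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lattimore and Hutter showed that every universal mixture mispredicts some Martin-Löf random sequence of fair coin tosses a positive fraction of the time. We determine how far this can be strengthened in terms of Hausdorff dimension. Let $0<\varepsilon<\frac12$ and $0<p<1/(1+2\varepsilon)$. For every universal lower semicomputable semimeasure, the random sequences on which it errs by more than $\varepsilon$ at least a fraction $p$ of the time have dimension at least
$$pH\left(\tfrac12+\varepsilon\right)+(1-p)H\left(\tfrac12-\tfrac{\varepsilon p}{1-p}\right),$$
where $H$ is the binary entropy. No larger bound holds for all universal mixtures. For small $p$ the dimension depends on the mixture, and we find both of its extremes to first order in $p$. By contrast, the random sequences with average squared error at least $r$ have dimension $1-r/(4\ln2)+o(r)$ as $r\to0$, whichever universal semimeasure is used.

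*Keywords:* Solomonoff induction; Martin-Löf randomness; Hausdorff dimension; posterior matching.

## 1. Introduction

A sequence predictor reads $\alpha_1\cdots\alpha_{n-1}$ and assigns a probability to the next bit. Solomonoff's predictor takes these probabilities from a universal mixture $M$. If the bits are fair coin tosses, then its predictions tend to $\frac12$ almost surely and its total squared error has finite expectation [15].

This guarantee does not extend to every Martin-Löf random sequence. Hutter and Muchnik [8] found a universal semimeasure that fails on one such sequence. Lattimore and Hutter [9] then proved that for every universal mixture, normalised or not, there are a random $\alpha$ and an $\varepsilon>0$ such that the error exceeds $\varepsilon$ on a set of times of positive upper density. In the other direction, convergence holds on all 2-random sequences [11], and other predictors are known that converge on all Martin-Löf random sequences [8, 10].

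The counterexample in [8, 9] is a single sequence computable from the halting problem. In [9] the size and frequency of the errors are unspecified and may depend on $M$. We ask how large the set of counterexamples is when size and frequency are prescribed. The set is null, so we measure it by classical Hausdorff dimension.

For errors of size $0<\varepsilon<\frac12$ and frequency $0<p<1/(1+2\varepsilon)$, the answer is governed by
$$D(\varepsilon,p):=pH\left(\tfrac12+\varepsilon\right)+(1-p)H\left(\tfrac12-\tfrac{\varepsilon p}{1-p}\right). \tag{1}$$
We prove that the dimension is at least $D(\varepsilon,p)$ for every universal $M$, and that suitable universal mixtures come arbitrarily close to this value. For example, every universal $M$ gives the bit 1 probability above $0.6$ at least half the time on a set of random sequences of dimension above $0.97$. It gives probability above $0.51$ at least nine tenths of the time on a set of dimension above $0.997$. The lower bound does not require $M$ to be a mixture, so as a by-product it gives a negative answer to the first question in [9, §7].

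Asymptotic results in this subject seldom depend on the choice of mixture, but this dimension does. Fix $\varepsilon$ and let $p\to0$. For the best mixtures the codimension is asymptotic to $p$ times the Kullback–Leibler divergence of a $(\frac12+\varepsilon)$-coin from a fair coin. For the worst mixtures it is asymptotic to $p$ times the Chernoff information of the two coins, which is strictly smaller. If errors are measured by their average square, then the dependence disappears to first order.

The idea behind the lower bound is to transmit a lower semicomputable real over a noisy channel with feedback. We use the posterior matching scheme of Horstein [7] and Shayevitz and Feder [13]. The received sequences are the counterexamples, and the channel noise supplies their dimension. The semimeasure used by Hutter and Muchnik corresponds to a channel without noise.

After fixing notation (Section 2), we record the upper bounds that follow from standard exponential inequalities (Section 3). We then prove the lower bound (Section 4) and its optimality (Section 5). Sections 6 and 7 treat the dependence on the mixture and the squared error. Section 8 summarises.

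## 2. Notation

Background on algorithmic randomness may be found in [4, 14]. Appendix B lists the main symbols.

**General.** We write $\log$ for the binary logarithm and $\ln$ for the natural one. The letter $H$ denotes both the binary entropy function and Shannon entropy in bits. Relative entropy $\mathrm{KL}$ is in nats. The indicator of a statement is $[\![\cdot]\!]$. The lower and upper natural densities of $A\subseteq\mathbb N$ are $\underline d(A)$ and $\bar d(A)$.

**Strings.** Let $\mathcal B=\{0,1\}$. The empty string is $\epsilon$, the length of $x$ is $\ell(x)$, and $x\sqsubseteq y$ means that $x$ is a prefix of $y$. We put $x_{k:n}=x_k\cdots x_n$ and $x_{<n}=x_{1:n-1}$. The cylinder $\Gamma_x$ is the set of infinite extensions of $x$. Lebesgue measure is $\lambda$, and $\lambda(A|x):=\lambda(A\cap\Gamma_x)/\lambda(x)$.

**Semimeasures.** A semimeasure is a function $\nu:\mathcal B^*\to[0,1]$ with $\nu(x)\ge\nu(x0)+\nu(x1)$. Its predictions are $\nu(b|x):=\nu(xb)/\nu(x)$. A semimeasure $M$ is *universal* if it is lower semicomputable and dominates every lower semicomputable semimeasure up to a constant factor.

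A *universal mixture* is a sum $\sum_iw_i\nu_i$ over an effective enumeration of the lower semicomputable semimeasures, with positive lower semicomputable weights of sum at most 1. If $U$ is a universal mixture, $\nu$ is a lower semicomputable semimeasure and $\delta\in(0,1)$ is rational, then $\delta U+(1-\delta)\nu$ is again a universal mixture. The normalisation of $M$ is the measure with $M_{\rm norm}(b|x)=M(xb)/(M(x0)+M(x1))$.

**Randomness.** A supermartingale is a function $f\ge0$ with $2f(x)\ge f(x0)+f(x1)$. For prefix-free $A$ it satisfies
$$f(x)\ge\sum_{y\in A}\lambda(y)f(xy). \tag{2}$$
For universal $M$ the supermartingale $m:=M/\lambda$ is bounded below by a positive constant. A sequence is (Martin-Löf) random if and only if $m$ is bounded along it. The set of random sequences is $\mathcal R_\lambda$.

**Exceptional sets.** Throughout, $0<\varepsilon<\frac12$. Define
$$E^-_M(\varepsilon,p):=\left\{\alpha\in\mathcal R_\lambda:\ \underline d\left\{n:M(1|\alpha_{<n})>\tfrac12+\varepsilon\right\}\ge p\right\},$$
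$$E^+_M(\varepsilon,p):=\left\{\alpha\in\mathcal R_\lambda:\ \bar d\left\{n:\min_bM(b|\alpha_{<n})<\tfrac12-\varepsilon\right\}\ge p\right\}.$$
If $M(1|x)>\frac12+\varepsilon$, then all four numbers $M(b|x)$ and $M_{\rm norm}(b|x)$ differ from $\frac12$ by more than $\varepsilon$. If any one of them does, then $\min_bM(b|x)<\frac12-\varepsilon$. So each usual version of the exceptional set lies between $E_M^-$ and $E_M^+$, whether it is on- or off-sequence, normalised or not, and defined by lower or upper density. We prove lower bounds for $E^-_M$ and upper bounds for $E^+_M$.

For the squared error $e_M(x):=\sum_b(M(b|x)-\frac12)^2$, put
$$S^-_M(r):=\Big\{\alpha\in\mathcal R_\lambda:\liminf_{n\to\infty}\frac1n\sum_{k\le n}e_M(\alpha_{<k})\ge r\Big\}.$$
Define $S^+_M(r)$ in the same way with $\limsup$.

**Dimension.** We write $\dim$ for Hausdorff dimension, where $\Gamma_x$ has diameter $2^{-\ell(x)}$. It is unchanged by prefixing a fixed string, and the dimension of a countable union is the supremum of the dimensions. The following facts are standard [1, 4].

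**Lemma 1.** *Let $A_n\subseteq\mathcal B^n$ and $a\ge0$.*

(i) *If $|A_n|=O(2^{an})$, then $\{\omega:\omega_{1:n}\in A_n\text{ infinitely often}\}$ has dimension at most $a$.*

(ii) *Let $\mu$ be a probability measure and $G$ a Borel set with $\mu(G)>0$. If $\liminf_n-\frac1n\log\mu(\omega_{1:n})\ge a$ for all $\omega\in G$, then $\dim G\ge a$.*

(iii) *If the $A_n$ are uniformly recursively enumerable and $\sum_n2^{-n}|A_n|<\infty$, then a random $\alpha$ has $\alpha_{1:n}\in A_n$ for only finitely many $n$.*

## 3. Exponential Upper Bounds

We first record the bounds against which our constructions will be measured. They make no use of randomness. The method is that of Chernoff [2], applied to predictors by Vovk [16] and by Hutter and Muchnik [8, Lemma 4].

Let $q_*=q_*(\varepsilon)$ solve
$$q_*\log(1+2\varepsilon)+(1-q_*)\log(1-2\varepsilon)=0, \tag{3}$$
and put $\chi(\varepsilon):=1-H(q_*)$. This is the Chernoff information between coins with parameters $\frac12$ and $\frac12+\varepsilon$. The left side of (3) is negative at $\frac12$ and positive at $\frac12+\varepsilon$. Hence
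$$\tfrac12<q_*<\tfrac12+\varepsilon,\qquad 0<\chi(\varepsilon)<1-H(\tfrac12+\varepsilon). \tag{4}$$

**Theorem 2.** *Let $M$ be universal, $0<p\le1$ and $0<r\le\frac12$. Then*

(i) $\dim E_M^+(\varepsilon,p)\le1-p\chi(\varepsilon)$;

(ii) $\dim S_M^+(r)\le1-r/(4\ln2)$, *and the same holds for $M_{\rm norm}$.*

*Proof.* (i) By (4) there is a $\kappa\in(0,1)$ with $\left(\frac{1+2\varepsilon}{1-2\varepsilon}\right)^\kappa=\frac{q_*}{1-q_*}$. Substitution in (3) gives
$$\tfrac12\left((1+2\varepsilon)^\kappa+(1-2\varepsilon)^\kappa\right)=2^{-\chi(\varepsilon)}.$$
By concavity, $\frac12\sum_b(2M(b|x))^\kappa$ is always at most 1, and is at most $2^{-\chi(\varepsilon)}$ when $\min_bM(b|x)<\frac12-\varepsilon$. Let $N(x)$ count the proper prefixes of $x$ of the latter kind. Then $m(x)^\kappa2^{\chi(\varepsilon)N(x)}$ is a supermartingale. As $m$ is bounded below, only $O(2^{n(1-p'\chi(\varepsilon))})$ strings of length $n$ have $N(x)\ge p'n$. Apply Lemma 1(i) and let $p'\uparrow p$.

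(ii) The function $\phi(z)=\sqrt{1+z}+z^2/8$ is increasing on $[-1,1]$, and its power series gives $\phi(z)+\phi(-z)\le2$. The numbers $z_b=2M(b|x)-1$ satisfy $z_1\le-z_0$, so $\phi(z_0)+\phi(z_1)\le2$. This says that
$$\tfrac12\sum_b\sqrt{2M(b|x)}\le1-e_M(x)/4.$$
Thus $\sqrt{m(x)}\exp\big(\frac14\sum_{k\le\ell(x)}e_M(x_{<k})\big)$ is a supermartingale, and we finish as before. The argument also applies to $M_{\rm norm}$, since $M_{\rm norm}\ge M$. $\square$

## 4. The Dimension of Non-Convergence

**Theorem 3.** *Let $M$ be a universal semimeasure and $0<p<1/(1+2\varepsilon)$. Then*
$$\dim E^-_M(\varepsilon,p)\ge D(\varepsilon,p).$$

We first describe a family of martingales that keep oscillating on a set of large dimension. We then show that every universal $M$ imitates a member of this family on a large set of random sequences.

**Posterior matching.**

**Definition 4.** A *profile* is a right-continuous step function $q:[0,1)\to(0,1)$, with finitely many rational breakpoints and rational values, such that $\int_0^1q=\frac12$ and $\int_0^zq>z/2$ for $0<z<1$. Put $q_1=q$, $q_0=1-q$ and
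$$F_b(z):=2\int_0^zq_b,\qquad\bar q_b(z):=\frac1z\int_0^zq_b.$$
For $t\in[0,1)$ define a function $\rho_t$ on strings and a measure $P_t$ by
$$\rho_t(\epsilon):=t,\qquad\rho_t(xb):=F_b(\rho_t(x)),\qquad P_t(b|x):=q_b(\rho_t(x)).$$
Let $\mathbf P$ be the law of $(\Theta,\omega)$, where $\Theta$ is uniform on $[0,1)$ and $\omega$ is drawn from $P_\Theta$.

The $F_b$ are increasing piecewise linear bijections of $[0,1]$ with $F_0(z)+F_1(z)=2z$. So each $\rho_t$ is a martingale, and $t\mapsto P_t(x)$ is a right-continuous step function whose rational breakpoints and values are computable from $x$. The next lemma belongs to the theory of posterior matching [13]. We include a proof for this case.

**Lemma 5.** *The following hold.*

(i) $\mathbf P(\Theta<t,\ x\sqsubseteq\omega)=\lambda(x)\rho_t(x)$. *In particular, $\omega$ has law $\lambda$.*

(ii) *There are Borel sets $V_t$, increasing in $t$, with $\lambda(V_t|x)=\rho_t(x)$ for all $x$.*

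(iii) *With $Z_n:=\rho_\Theta(\omega_{1:n})$, the process $(Z_n,\omega_{n+1})_{n\ge0}$ is stationary and ergodic under $\mathbf P$.*

*Proof.* By the chain rule, the right derivative of $t\mapsto\rho_t(x)$ is $P_t(x)/\lambda(x)$. Integration gives (i).

For fixed $t$ the bounded martingale $\rho_t(\omega_{1:n})$ converges $\lambda$-almost surely. Its increment from the value $z$ has size $F_1(z)-z$, which is continuous and positive on $(0,1)$. So the limit is 0 or 1. Taking $V_t$ to be the set where the limit is 1 gives (ii).

By (i), $t\mapsto\rho_t(\omega_{1:n})$ is the conditional distribution function of $\Theta$ given $\omega_{1:n}$. It is continuous, so $Z_n$ is uniform and independent of $\omega_{1:n}$. From time $n$ the process evolves from $Z_n$ by the original rule. It therefore has the original law and is independent of $\omega_{1:n}$. This proves stationarity, and shows that every invariant event is independent of $\omega$.

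On the other hand, $\mathbf P(\Theta<t\mid\omega)=[\![\omega\in V_t]\!]$. So $\Theta$, and with it the whole process, is almost surely a function of $\omega$. Invariant events therefore have probability 0 or 1. $\square$

Call $(t,\omega)$ *$\delta$-typical* if for all large $n$, all $z\in[0,1]$ and both $b$,
$$\left|\frac1n\big|\{k<n:\rho_t(\omega_{1:k})<z,\ \omega_{k+1}=b\}\big|-\frac{F_b(z)}2\right|\le\delta. \tag{5}$$

**Imitation.** Dominance alone gives a lower bound on $M$ with an unknown constant. We need bounds on both sides with nearly the same constant.

**Proposition 6.** *Let $M$ be universal, $q$ a profile and $\delta\in(0,\frac18]$ rational. There are a string $y$, a rational $h>0$, a real $\theta\in(0,1)$ and a closed set $G$ with $P_\theta(G)\ge\frac12$ such that, for every $\omega\in G$, the pair $(\theta,\omega)$ is $\delta$-typical and*
$$\left|\frac{m(y\omega_{<n}b)}h-\rho_\theta(\omega_{<n}b)\right|\le\delta\qquad(n\ge3,\ b\in\mathcal B). \tag{6}$$

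If the proposition fails, then any method of forcing $M$ to be large can be made cheaper by a fixed factor. Iterating this contradicts universality. Amplification by recursive calls to a strategy is familiar from the work of Gács [5] and Day [3] on monotone complexity.

*Proof.* Suppose that no such $y,h,\theta,G$ exist.

*Step 1: schemes.* A *scheme of cost $\kappa$* is a uniformly lower semicomputable family of functions $\nu_{y,h}:\mathcal B^*\to[0,\infty)$, indexed by strings $y$ and rationals $h>0$, such that
$$\nu_{y,h}(x)\ge\nu_{y,h}(x0)+\nu_{y,h}(x1),\qquad\nu_{y,h}(\epsilon)\le\kappa h\lambda(y),$$
and such that $M\ge\nu_{y,h}$ implies $m(y)\ge h$. The family $\nu_{y,h}(x)=h\lambda(y)[\![x\sqsubseteq y]\!]$ is a scheme of cost 1.

We shall effectively turn any scheme into one whose cost is smaller by a fixed factor. This gives, uniformly in $j\ge1$, schemes $\nu^j$ of cost at most $4^{-j}$. Then $\sum_j2^{j-1}\nu^j_{\epsilon,2}$ is a lower semicomputable semimeasure. By universality, $M\ge\nu^j_{\epsilon,2}$ for large $j$. Hence $M(\epsilon)\ge2$, which is the desired contradiction.

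*Step 2: preparation.* Put $\eta:=\delta/3$ and $\beta:=\eta/32$. Enumerate the rationals in $[0,1]$, and let $J_i$ be the open interval of length $2^{-i-2}$ centred at the $i$th one, $i\ge1$.

Fix a finite rational grid in $[0,1]$ of mesh at most $\delta/2$ that contains both endpoints. Let $W$ be the set of $(t,\omega)$ for which the left side of (5) exceeds $\delta/2$ for some $n\ge n_0$, some grid point $z$ and some $b$. By Lemma 5(iii) and the ergodic theorem, we can fix $n_0$ with $\mathbf P(W)\le\frac1{16}$.

Every pair outside $W$ is $\delta$-typical, because the counts in (5) are monotone in $z$ and $F_b/2$ is 1-Lipschitz. The set $W$ is a recursively enumerable union of rectangles $[a,a')\times\Gamma_x$ with rational endpoints. Let $W_s$ be the union of those enumerated in $s$ steps.

*Step 3: a procedure.* Given $y$ and $h$, let $f(x):=m(yx)/h$. Let $f_s\uparrow f$ be computable rational approximations. The procedure declares some strings *filled* and some *frozen*. The unions of their cylinders are $S$ and $K$, both initially empty. To fill a clopen set is to split it into finitely many disjoint cylinders and fill the corresponding strings. Stage $s\ge1$ has three parts.

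(a) Examine one at a time the strings $x$ with $3\le\ell(x)\le s$ that have no filled proper prefix. Freeze $x$ if
$$f_s(x)>\lambda(S|x)+\eta.$$
As soon as $\lambda(K)\ge\beta$, fill a clopen set disjoint from $S\cup K$ so that $\lambda(S)$ becomes exactly $\frac34$, and halt.

(b) Let $\Delta_s:=K\cup\bigcup_{r<s}(O_r\triangle V_{\theta_r})$, where $O_r$ and $\theta_r$ come from earlier stages. Let $N_s$ be the union of the $\Gamma_x$ with $\ell(x)\le s$ and $\lambda(\Delta_s|x)>\eta$. Let $\theta_s$ be the least $t\in[0,1)$ outside $J_1\cup\dots\cup J_s$ such that
$$\varphi_s(t):=P_t\{\omega:\omega\in N_s\text{ or }(t,\omega)\in W_s\}\le\tfrac12.$$

(c) Find a clopen $O_s$ with $\lambda(O_s\triangle V_{\theta_s})\le\beta2^{-s}$, and fill $O_s\setminus(S\cup K)$.

We check that these instructions can be carried out. In (b) we have $\lambda(\Delta_s)\le2\beta$, so (2) gives $\lambda(N_s)\le2\beta/\eta=\frac1{16}$. By Lemma 5(i), $\int\varphi_s\le\frac18$. Hence $\varphi_s>\frac12$ on a set of measure at most $\frac14$. The $J_i$ have total length $\frac14$, and $\varphi_s$ is a right-continuous rational step function. So $\theta_s$ exists, is rational and is at most $\frac12$. Since $\varphi_s$ increases with $s$, the sequence $\theta_s$ is non-decreasing.

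By Lemma 5(ii), we can compute exactly the measure of any Boolean combination of cylinders and sets $V_t$ with rational $t$. Thus (b) and (c) are effective. Just before halting we have $\lambda(S)\le\frac12+\beta$ and $\lambda(K)\le\beta+\frac18\le\frac14$, so there is room for the final filling. In every run the filled strings form a prefix-free set and $\lambda(S)\le\frac34$.

*Step 4: if $f(z)\ge1$ for all filled $z$, then the procedure halts.* Suppose that it runs forever. Let $S$, $K$ and $\Delta$ be the unions over all stages, and let $\theta:=\lim\theta_s$.

The number $\theta$ lies in no $J_i$, so it is irrational and each $\varphi_s$ is constant near it. Since $\varphi_s(\theta_{s'})\le\frac12$ for $s'\ge s$, we get $\varphi_s(\theta)\le\frac12$. Therefore the closed set
$$G:=\Big\{\omega:\omega\notin\bigcup_sN_s,\ (\theta,\omega)\notin W\Big\}$$
has $P_\theta(G)\ge\frac12$, and $(\theta,\omega)$ is $\delta$-typical for each $\omega\in G$.

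By (c), $S\subseteq\bigcup_sO_s\subseteq S\cup K$. Also $V_\theta=\bigcup_sV_{\theta_s}$ up to a null set. Hence $S\triangle V_\theta\subseteq\Delta$ up to a null set. Let $\omega\in G$ and $x=\omega_{<n}b$ with $n\ge3$. Then $\lambda(\Delta|x)\le2\lambda(\Delta|\omega_{<n})\le2\eta$. So $x$ is never frozen, and
$$|\lambda(S|x)-\rho_\theta(x)|\le2\eta. \tag{7}$$

No prefix of $\omega$ is filled. Otherwise (7) would give $\rho_\theta(\omega_{1:k})\ge1-2\eta$ for all large $k$, contrary to (5) at $z=\frac12$. It follows that $x$ is examined in (a) at every large stage, and that every filled string whose cylinder meets $\Gamma_x$ extends $x$. Therefore
$$\lambda(S|x)\le f(x)\le\lambda(S|x)+\eta.$$
The first inequality is (2), and the second holds because $x$ is never frozen. With (7) this gives (6), which we assumed impossible.

*Step 5: if $f(z)\ge1$ for all filled $z$, then $f(\epsilon)\ge\frac34+\eta\beta$.* By Step 4 the procedure halts. Consider the frozen strings $x$ that are minimal in the prefix order. Nothing meeting $\Gamma_x$ is filled after $x$ is frozen, so $f(x)\ge\lambda(S|x)+\eta$ for the final $S$.

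No frozen string has a filled proper prefix. So each filled string either extends a minimal frozen string or has its cylinder disjoint from $K$. Apply (2) to the minimal frozen strings together with the filled strings of the second kind. This gives
$$f(\epsilon)\ge\lambda(S\cap K)+\eta\lambda(K)+\lambda(S\setminus K)\ge\tfrac34+\eta\beta.$$

*Step 6: the cheaper scheme.* Let $\nu$ be a scheme of cost $\kappa$. Given $y$ and $h'$, run the procedure with $h:=h'/(\frac34+\eta\beta)$ and set
$$\nu'_{y,h'}:=\sum_{z\text{ filled}}\nu_{yz,h}.$$
This family is uniformly lower semicomputable, and
$$\nu'_{y,h'}(\epsilon)\le\tfrac34\kappa h\lambda(y)=\frac{\kappa}{1+4\eta\beta/3}\,h'\lambda(y).$$
If $M\ge\nu'_{y,h'}$, then $f(z)\ge1$ for every filled $z$, and Step 5 gives $m(y)\ge h'$. This is the transformation required in Step 1. $\square$

**Lemma 7.** *In Proposition 6, the set $yG$ consists of random sequences and*
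$$\dim(yG)\ge\int_0^1H(q(z))\,dz-O(\delta),$$
*with a constant depending only on $q$. If $\omega\in G$, $n\ge3$ and $z:=\rho_\theta(\omega_{1:n})\ge\sqrt\delta$, then*
$$|M(b|y\omega_{1:n})-\bar q_b(z)|\le3\sqrt\delta\qquad(b\in\mathcal B). \tag{8}$$

*Proof.* By (6), $m$ is bounded along $y\omega$, so $y\omega$ is random.

The quantity $-\frac1n\log P_\theta(\omega_{1:n})$ is the average of the step function $(z,b)\mapsto-\log q_b(z)$ over the pairs counted in (5). It is therefore eventually within $O(\delta)$ of $\int H(q)$. Now apply Lemma 1(ii).

Finally, put $x=\omega_{1:n}$ and $f=m(y\,\cdot)/h$. By (6), $|f(x)-z|\le\delta$ and $|f(xb)-2z\bar q_b(z)|\le\delta$. Since $M(b|yx)=f(xb)/(2f(x))$, the left side of (8) is at most $3\delta/(2(z-\delta))\le3\sqrt\delta$. $\square$

*Proof of Theorem 3.* Choose rationals $\varepsilon'\in(\varepsilon,\frac12)$ and $p'>p$ with $p'<1/(1+2\varepsilon')$. Then
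$$q(z):=\begin{cases}\frac12+\varepsilon'&z<p',\\[2pt] \frac12-\frac{\varepsilon'p'}{1-p'}&z\ge p'\end{cases}$$
is a profile. It has $\int H(q)=D(\varepsilon',p')$, and $\bar q_1=\frac12+\varepsilon'$ on $(0,p']$.

Apply Proposition 6. For $\omega\in G$, the times at which $\rho_\theta(\omega_{1:n})\in[\sqrt\delta,p')$ have lower density at least $p'-\sqrt\delta-4\delta$ by (5). At all but finitely many of these times, (8) gives $M(1|y\omega_{1:n})\ge\frac12+\varepsilon'-3\sqrt\delta$. So $yG\subseteq E^-_M(\varepsilon,p)$ for small $\delta$. Letting $\delta\to0$ in Lemma 7 gives $\dim E^-_M(\varepsilon,p)\ge D(\varepsilon',p')$. Now let $(\varepsilon',p')\to(\varepsilon,p)$. $\square$

## 5. Optimality

**Theorem 8.** *Let $0<p<1/(1+2\varepsilon)$ and $\gamma>0$. There is a universal mixture $M$ with*
$$\dim E_M^+(\varepsilon,p)\le D(\varepsilon,p)+\gamma.$$

We use a mixture that behaves almost like a measure at most lengths. Fix any universal mixture $U$. Let $n(x)$ be the least perfect square that is at least $\ell(x)$, and define
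$$\hat U(x):=\sum_{y\sqsupseteq x,\ \ell(y)=n(x)}U(y),\qquad M:=\delta U+(1-\delta)\hat U, \tag{9}$$
where $\delta>0$ is a small rational. Then $\hat U\le U$ is a lower semicomputable semimeasure, and $\hat U(x)=\hat U(x0)+\hat U(x1)$ unless $\ell(x)$ is a square.

Suppose that too many random sequences have frequent errors. We shall draw a sequence $X$ with frequent errors, and let $T$ be the stage in the enumeration of $U$ at which it was selected. The next lemma shows that, locally, $\hat U/\lambda$ at stage $T$ is close to an affine function of the posterior distribution function of $T$. The errors therefore arise from a form of posterior matching, and an entropy estimate finishes the proof.

In this section, $o(1)$ applied to a random variable means convergence to zero in probability as $n\to\infty$.

**Lemma 9.** *Fix $c,C>0$ and $0<\sigma<1$. For each $n$ in an infinite set, suppose we are given:*

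- *an integer $s_n\ge1$ and supermartingales $(f_t)_{0\le t\le s_n}$ that are non-decreasing in $t$, depend only on $\lceil t\rceil$, and satisfy $f_t\ge c$ and $f_t(\epsilon)\le1$;*
- *a random pair $(T,X)\in(0,s_n]\times\mathcal B^\infty$ such that $T$ has no atoms, the law of $X$ is at most $n^2\lambda$, and $f_T(X_{1:k})\le C$ for all $k\le n$.*

*Then on an extended probability space there are a $\sigma$-field $\mathcal G$ and $\mathcal G$-measurable variables $i,L,a^-,a^+$ and $x=X_{1:i}$ with the following properties.*

(i) *The index $i$ is independent of $(T,X)$, and its law is within $o(1)$ of uniform on $\{0,\dots,n-1\}$ in total variation. The integer $L$ satisfies the deterministic bounds $n^\sigma\le L\le n^{\sigma+o(1)}$.*

(ii) *Given $\mathcal G$, the law of $(T,X)$ is its original law conditioned on an event $\{x\sqsubseteq X,\ T\in I\}$ of positive probability, where $I$ is an interval.*

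(iii) $\Pr(X_{i+1}=1\mid\mathcal G)=\frac12+o(1)$ *and* $c\le a^-\le f_T(x)\le a^+$.

(iv) *With $\Phi_b(t):=2\Pr(T\le t,\ X_{i+1}=b\mid\mathcal G)$,*
$$2^{1-L}\sum_{y\in\mathcal B^{L-1}}f_T(xby)=a^-+(a^+-a^-)\Phi_b(T)+o(1).$$

The proof repeatedly cuts an interval containing $T$ and selects a cut that changes little. It is in the spirit of the random conditioning arguments used in information theory, for example in [12].

*Proof. Positions.* Put $R:=\lfloor\log\log n\rfloor$, $\Lambda:=\lceil\log n\rceil^2$ and
$$N_r:=\lceil n^\sigma\rceil\Lambda^{R+1-r}\qquad(1\le r\le R+1).$$
Let $i_0$ be uniform on $\{0,\dots,n-1\}$. For $1\le r\le R$, let $i_r-i_{r-1}$ be uniform on $\{0,\dots,N_r-1\}$. These choices are independent of one another and of $(T,X)$. Put $j:=i_R+N_{R+1}$ and $L_r:=j-i_r$. Then $n^\sigma\le L_r\le2N_{r+1}$, and each pair $(i_r,L_r)$ satisfies (i).

*Cuts.* Let $I_0:=(0,t_0^+]$, where $t_0^+$ is the largest $t\le s_n$ with $f_t(X_{1:i_0})\le C$. Thus $T\in I_0$. Let $\mathcal H_0$ be generated by $i_0$ and $X_{1:i_0}$. For $r=1,\dots,R$ proceed as follows.

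1. Adjoin $i_r$ and $X_{1:i_r}$ to $\mathcal H_{r-1}$ to obtain $\mathcal G_r$.
2. Draw $\tau_r$ from the conditional law of $T$ given $\mathcal G_r$, using fresh randomness.
3. Cut $I_{r-1}$ at $\tau_r$, and let $I_r=(t_r^-,t_r^+]$ be the piece containing $T$.
4. Adjoin $\tau_r$ and $[\![T\le\tau_r]\!]$ to $\mathcal G_r$ to obtain $\mathcal H_r$.

By induction, $\mathcal G_r$ satisfies (ii) with $x=X_{1:i_r}$ and $I=I_{r-1}$. The length $L_r$ is independent of $(T,X)$ and $\mathcal H_r$ jointly, so conditioning on it changes none of these laws.

*The endpoints are stable.* Let $Q_r$ be the conditional law, given $\mathcal H_r$, of the bits of $X$ after position $i_r$. Then
$$\mathbb E\,\mathrm{KL}(Q_r\|\lambda)\le2\ln n+r.$$
Indeed, the law of $X$ has divergence at most $2\ln n$. By the chain rule, revealing initial bits does not increase the expected divergence of the remaining ones. Drawing $\tau_r$ does not change it, and one binary answer adds at most $\ln2$.

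By Jensen's inequality we also have $\mathbb E\ln f_{s_n}(X_{1:i_{r-1}})\le2\ln n$. Condition on $\mathcal H_{r-1}$ and $L_r$, and apply Lemma 14 of the Appendix with $Q=Q_{r-1}$, $N=N_r$, $L=L_r$ and $g=f_t(X_{1:i_{r-1}}\,\cdot)$, where $t$ is either endpoint of $I_{r-1}$. Since $L_r/N_r\le2/\Lambda$, taking expectations gives, uniformly in $r$,
$$\mathbb E\sum_{y\in\mathcal B^{L_r}}\left|\Pr(X_{i_r+1:j}=y\mid\mathcal G_r,L_r)-2^{-L_r}\right|=o(1), \tag{10}$$
$$\mathbb E\,2^{-L_r}\sum_{y\in\mathcal B^{L_r}}\left|\frac{f_t(X_{1:i_r}y)}{f_t(X_{1:i_r})}-1\right|=o(1)\qquad(t=t^\pm_{r-1}). \tag{11}$$

*Choosing a cut.* Let $B:=\max_{i_0\le k\le j}f_{t_0^+}(X_{1:k})$. Apply Lemma 14(i) to the law of $X$ with $N=n$ and $L=2N_1$. It shows that, given $\mathcal H_0$, the next $2N_1$ bits are within $o(1)$ of uniform. Since $f_{t_0^+}(X_{1:i_0})\le C$, inequality (2) gives $\Pr(B\ge v)\le C/v+o(1)$. So $B$ is bounded in probability.

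The widths $w_r:=f_{t_r^+}(X_{1:j})-f_{t_r^-}(X_{1:j})$ satisfy $B\ge w_0\ge\dots\ge w_R\ge0$. Hence
$$\frac1R\sum_{r=1}^R\mathbb E\min\{1,w_{r-1}-w_r\}\le\mathbb E\min\{1,B/R\}=o(1).$$
Fix $r=r(n)$ with $w_{r-1}-w_r=o(1)$. Set $i:=i_r$, $L:=L_r$, $\tau:=\tau_r$, $t^\pm:=t^\pm_{r-1}$ and $a^\pm:=f_{t^\pm}(x)$. Let $\mathcal G$ be generated by $\mathcal G_r$ and $L$. Properties (i)–(iii) now hold, and $a^+\le B$ is bounded in probability.

*Proof of (iv).* Let $Y:=X_{i+1:j}$. By (11),
$$2^{-L}\sum_{y\in\mathcal B^L}|f_{t^\pm}(xy)-a^\pm|=o(1). \tag{12}$$
With (10) this gives $f_{t^\pm}(xY)=a^\pm+o(1)$. The difference $w_{r-1}-w_r$ equals $f_{t^+}(xY)-f_\tau(xY)$ if $T\le\tau$, and equals $f_\tau(xY)-f_{t^-}(xY)$ otherwise. Consequently
$$\min\{f_\tau(xY),a^+\}=a^-+(a^+-a^-)[\![T\le\tau]\!]+o(1).$$

The error term is bounded by $a^+$, which is $\mathcal G$-measurable and bounded in probability. It therefore remains $o(1)$ when we multiply by $2[\![Y_1=b]\!]$ and take expectations given $(\mathcal G,\tau)$. Given $\mathcal G$, the cut $\tau$ is independent of $(T,X)$. So by (10) we obtain
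$$2^{1-L}\sum_{y\in\mathcal B^{L-1}}\min\{f_\tau(xby),a^+\}=a^-+(a^+-a^-)\Phi_b(\tau)+o(1).$$
Since $f_\tau\le f_{t^+}$, equation (12) lets us remove the minimum. This is (iv) with $\tau$ in place of $T$. The two have the same conditional law given $\mathcal G$, so (iv) follows. $\square$

*Proof of Theorem 8.* Choose positive rationals $\varepsilon'<\varepsilon_1<\varepsilon$, $p'<p_1<p$ and $D_0$ with
$$D(\varepsilon',p')<D_0<D(\varepsilon,p)+\gamma.$$
Put $\kappa:=p_1-p'$, and define $M$ by (9) with $\delta<\kappa(\varepsilon_1-\varepsilon')$.

Since $\lambda$ is a component of $U$, there are uniformly computable rational semimeasures $U_s\uparrow U$ with $U_0=c\lambda$ for some $c>0$. Define $\hat U_s$ and $M_s$ from $U_s$ by (9). Write $u=U/\lambda$, $u_s=U_s/\lambda$ and $\hat u_s=\hat U_s/\lambda$, so that $c\le\hat u_s\le u_s$. Call $x$ an *error at stage $s$* if $\min_bM_s(b|x)<\frac12-\varepsilon_1$.

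*Step 1: a covering.* Fix an integer $C\ge1$. Let $A_{n,s}$ consist of the strings of length $n$ such that $u_s\le C$ on all their prefixes and at least $p_1n$ of their proper prefixes are errors at stage $s$. Enumerate a set $B_n$ as follows. If at stage $s\ge1$ the set $A_{n,s}$ has at least $2^{D_0n}$ elements not yet in $B_n$, add them all. We claim that
$$|B_n|\le2^n/n^2\quad\text{for all large }n. \tag{13}$$

Assume (13), and let $\alpha\in E^+_M(\varepsilon,p)$ satisfy $u\le C$ on all its prefixes. By Lemma 1(iii), $\alpha_{1:n}\notin B_n$ for large $n$. So for infinitely many $n$, the string $\alpha_{1:n}$ lies outside $B_n$ and belongs to $A_{n,s}$ for all large $s$. Fewer than $2^{D_0n}$ strings have these two properties, since otherwise they would have been added. By Lemma 1(i) these $\alpha$ form a set of dimension at most $D_0$. The union over $C$ gives the theorem.

Suppose then that (13) fails for infinitely many $n$, and consider only these $n$. Let $X_{1:n}$ be uniform on $B_n$, followed by independent fair bits. If $X_{1:n}$ was added at stage $s$, let $T$ be uniform on $(s-1,s]$. Then
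$$H(X_{1:n}\mid T)\ge D_0n. \tag{14}$$
Read a real subscript $t$ as $\lceil t\rceil$, and let $s_n$ be the last stage at which $B_n$ grows. Both $(u_t)$ and $(\hat u_t)$ satisfy the hypotheses of Lemma 9. In either application,
$$Z:=\tfrac12\big(\Phi_0(T)+\Phi_1(T)\big)$$
is uniform on $[0,1]$ given $\mathcal G$. This is because it is the conditional distribution function of $T$ evaluated at $T$, and that function is continuous by (ii).

*Step 2: the term $\delta U$ rarely matters.* Apply Lemma 9 to $(u_t)$ with $\sigma=\frac23$. For large $n$ we have $i+L\ge n(x)$. Hence
$$\hat u_T(x)\overset{(a)}\ge2^{-L}\sum_{y\in\mathcal B^L}u_T(xy)\overset{(b)}=a^-+(a^+-a^-)Z+o(1)\overset{(c)}\ge Z\,u_T(x)+o(1),$$
where (a) is the supermartingale inequality, (b) is (iv) averaged over $b$, and (c) follows from (iii). Since $u_T\ge c$,
$$\Pr\big(\hat u_T(X_{1:i})<\kappa\,u_T(X_{1:i})\big)\le\kappa+o(1). \tag{15}$$
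This statement involves only $(T,X,i)$. It therefore holds for any index $i$ with property (i).

*Step 3: errors of $M$ are errors of the posterior.* Apply Lemma 9 afresh, now to $(\hat u_t)$ with $\sigma=\frac14$. With probability $1-o(1)$ there is no square in $[i,i+L]$. In that case $\hat u_T$ is a martingale on these levels, and (iv) reads
$$\hat u_T(xb)=a^-+(a^+-a^-)\Phi_b(T)+o(1).$$
Let $q(z):=\Pr(X_{i+1}=1\mid\mathcal G,Z=z)$ and $\bar q(z):=\frac1z\int_0^zq$. Then $\Phi_1(T)=2Z\bar q(Z)$. Since $a^+\ge a^-\ge c$,
$$\left|\hat U_T(1|x)-\tfrac12\right|\le\frac{|\Phi_1(T)-\Phi_0(T)|}{2(\Phi_0(T)+\Phi_1(T))}+o(1)=\left|\bar q(Z)-\tfrac12\right|+o(1). \tag{16}$$

By (15) and the definition of $B_n$, the following three conditions hold together with probability at least $p_1-\kappa-o(1)=p'-o(1)$:

- $x$ is an error at stage $T$;
- $i$ is not a square;
- $\hat u_T(x)\ge\kappa u_T(x)$.

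On this event $M_T(b|x)$ is a convex combination of $\hat U_T(b|x)$ and $U_T(b|x)$, with weight at most $\delta/\kappa$ on the latter. So the left side of (16) exceeds $\varepsilon_1-\delta/\kappa$, a constant larger than $\varepsilon'$. Thus
$$\Pr\left(|\bar q(Z)-\tfrac12|\ge\varepsilon'\right)\ge p'-o(1). \tag{17}$$

*Step 4: entropy.* Apply Lemma 15 of the Appendix to the random function $q$ with threshold $\varepsilon'$, and let $\pi$ be the number defined there. By (iii), $\int q=\frac12+o(1)$. So (17) gives $\mathbb E\pi\ge p'-o(1)$. Therefore
$$D_0-o(1)\overset{(a)}\le H(X_{i+1}\mid\mathcal G,T)\overset{(b)}\le\mathbb E\int_0^1H(q)\overset{(c)}\le\mathbb E\,D(\varepsilon',\pi)\overset{(d)}\le D(\varepsilon',p')+o(1).$$
For (a), properties (i) and (ii) show that the conditional entropy equals $\frac1n\sum_{k<n}H(X_{k+1}\mid T,X_{1:k})+o(1)$, and (14) applies. Step (b) holds because $Z$ is determined by $\mathcal G$ and $T$. Step (c) is Lemma 15, and (d) uses the concavity and monotonicity of $D(\varepsilon',\cdot)$. This contradicts the choice of $D_0$ and proves (13). $\square$

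**Remark 10.** Theorem 3 cannot be extended to $p>1/(1+2\varepsilon)$. For such $p$, run the proof above with $p'>1/(1+2\varepsilon')$ and $D_0=0$. Then $\mathbb E\pi\ge p'-o(1)$ contradicts the bound on $\pi$ in Lemma 15, and Step 1 shows that $E_M^+(\varepsilon,p)$ is empty for the mixture (9).

## 6. Dependence on the Mixture

For small $p$, some mixtures are much worse than (9). They attain the bound of Theorem 2(i) to first order.

**Theorem 11.** *Fix $\varepsilon$ and $\gamma>0$. For every sufficiently small $p>0$ there is a universal mixture $M$ with*
$$\dim E^-_M(\varepsilon,p)\ge1-p(\chi(\varepsilon)+\gamma).$$

We start from the supermartingale of [8, Lemma 9], which marks the strings visited by an increasing approximation. Between marks we insert long stretches of bets that break even.

*Proof. Blocks.* Choose a rational $\varepsilon'\in(\varepsilon,\frac12)$ with $\chi':=\chi(\varepsilon')<\chi(\varepsilon)+\gamma$. Let $w$ be the martingale with $w(\epsilon)=1$ that is multiplied by $1+2\varepsilon'$ at each 1 and by $1-2\varepsilon'$ at each 0.

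For large $k$, let $j$ be least with $w(0^j)\le2^{-k^{2/3}-1}$, and let $j'$ be least with $w(0^j1^{j'})\ge2^{k^{2/3}}$. Both are positive and $O(k^{2/3})$. Put $k_0:=k-j-j'$ and
$$Y_k:=\left\{0^jz1^{j'}:z\in\mathcal B^{k_0},\ |\log w(z')|\le k^{2/3}\text{ for all }z'\sqsubseteq z\right\}.$$
Each $y=0^jz1^{j'}$ in $Y_k$ has $w(y)\ge1$, while $w(0^jz')\le\frac12$ for all $z'\sqsubseteq z$.

Under a coin with parameter $q_*(\varepsilon')$, the process $\log w$ is a centred random walk with bounded steps. By Kolmogorov's inequality, the admissible strings $z$ have total probability $1-o(1)$. Each contains $q_*(\varepsilon')k_0+O(k^{2/3})$ ones. Hence $2^{-k}|Y_k|=2^{-k(\chi'+o(1))}$.

Now let $p\to0$, and take the largest $k$ with $2^{-k}|Y_k|\ge2p$. Then $k\to\infty$ and $\log(1/p)=k(\chi'+o(1))$. Since $\chi'<1$, we have $2^kp\to\infty$. We can therefore choose $Y\subseteq Y_k$ such that $p':=2^{-k}|Y|$ satisfies
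$$p'k_0/k\ge p,\qquad p'=p(1+o(1)).$$

*The sequences.* Give a block of length $k$ the digit 0 if it is in $Y$, and the digit 1 otherwise. Under $\lambda$, the digits of successive blocks have the Bernoulli law $\mu$ with $\mu(0)=p'$. Let $\theta\in\mathcal B^\infty$ be the lexicographically least member of a non-empty effectively closed set of $\mu$-random sequences. Let $Q$ draw the blocks independently, the $i$th uniformly among those with digit $\theta_i$.

To generate $Q$, take an independent sequence of uniform elements of $Y\times(\mathcal B^k\setminus Y)$, and let $\theta_i$ select a coordinate of the $i$th element. By van Lambalgen's theorem, almost every such sequence forms with $\theta$ a random pair for the product measure. Selection is a total computable map that sends the product measure to $\lambda$, so it sends random pairs to random sequences [4, 14]. Thus $Q(\mathcal R_\lambda)=1$.

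Fix a universal mixture $U$. For some $C$, the set $G$ of sequences with digit sequence $\theta$ along which $U/\lambda\le C$ has $Q(G)>0$. The digit 0 has frequency $p'$ in $\theta$. So Lemma 1(ii) gives
$$\dim G\ge\frac{p'\log(2^kp')+(1-p')\log(2^k(1-p'))}k=1-\frac{H(p')}k=1-p(\chi'+o(1)).$$

*The mixture.* Write a string $x$ as $i$ complete blocks, with digit string $\sigma$, followed by a remainder $z$ of length less than $k$. Using lexicographic order, define
$$v(x):=\begin{cases}1&\sigma1\le\theta_{1:i+1},\\ \min\{1,w(z)\}&\sigma0=\theta_{1:i+1},\\ 0&\sigma>\theta_{1:i}.\end{cases}$$
The value is non-decreasing in $\theta_{1:i+1}$, which can be approximated from the left. So $v$ is lower semicomputable.

It is also a supermartingale. This is immediate in the first and third cases. In the second case, $\min\{1,w\}$ is a supermartingale, and on completing a block $y$ the value of $v$ is $[\![y\in Y]\!]\le\min\{1,w(y)\}$.

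Let $M:=\delta U+(1-\delta)v\lambda$. Along a sequence in $G$, each block with digit 0 has at least $k_0$ positions $x$ at which
$$v(x1)=(1+2\varepsilon')v(x),\qquad v(x)\ge(1-2\varepsilon')^k.$$
At these positions,
$$M(1|x)\ge\frac{(1-\delta)v(x)}{(1-\delta)v(x)+\delta C}\left(\tfrac12+\varepsilon'\right)>\tfrac12+\varepsilon$$
once the rational $\delta>0$ is small enough. Their lower density is at least $p'k_0/k\ge p$. Thus $G\subseteq E_M^-(\varepsilon,p)$. $\square$

**Corollary 12.** *For each $\varepsilon$ and all sufficiently small $p>0$, there are universal mixtures $M$ and $M'$ with $\dim E^+_M(\varepsilon,p)<\dim E^-_{M'}(\varepsilon,p)$.*

*Proof.* By (1), $D(\varepsilon,p)\le1-p(1-H(\frac12+\varepsilon))$. Combine (4) with Theorems 8 and 11. $\square$

## 7. Squared Error

For the squared error that appears in Solomonoff's theorem, every universal semimeasure attains the bound of Section 3 to first order.

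**Theorem 13.** *As $r\to0$, uniformly over all universal semimeasures $M$,*
$$\dim S_M^\pm(r)=1-\frac r{4\ln2}+o(r).$$
*The same holds for $M_{\rm norm}$.*

The constant comes from Hardy's inequality [6, Theorem 327]. For $g\in L^2[0,1]$ and $\bar g(z)=\frac1z\int_0^zg$, it states that $\int\bar g^2\le4\int g^2$. We use profiles for which it is nearly an equality.

*Proof.* The upper bound is Theorem 2(ii). For the lower bound, fix $\gamma\in(0,1)$. For $0<a<\frac12$ the function $g(z)=z^{-a}-1/(1-a)$ is decreasing with mean zero, and direct integration gives
$$\int\bar g^2=\frac2{1-a}\int g^2.$$
The map $g\mapsto\bar g$ is continuous on $L^2$ by Hardy's inequality. Taking $a$ close to $\frac12$ and approximating, we obtain a non-zero, non-increasing, right-continuous rational step function $g$ of mean zero with $\int\bar g^2\ge(4-\gamma)\int g^2$.

For small rational $\tau>0$, the function $q=\frac12+\tau g$ is a profile, and
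$$\int H(q)=1-\frac{2\tau^2}{\ln2}\int g^2+O(\tau^4).$$
Given a small $r$, choose $\tau$ with $r<2\tau^2\int\bar g^2<(1+\gamma)r$.

Apply Proposition 6. The function $\bar g$ is Lipschitz. So by (5) and (8), the average squared error along each sequence in $yG$ is eventually within $O(\sqrt\delta)$ of $2\tau^2\int\bar g^2$. The same is true of $M_{\rm norm}$, because (8) holds for both symbols and $\bar q_0+\bar q_1=1$. For small $\delta$ we thus have $yG\subseteq S_M^-(r)$. Letting $\delta\to0$ in Lemma 7 gives
$$\dim S_M^-(r)\ge\int H(q)\ge1-\frac{(1+\gamma)r}{(4-\gamma)\ln2}-O(r^2).$$
The implied constant depends only on $\gamma$, which was arbitrary. $\square$

## 8. Summary

For $0<\varepsilon<\frac12$ and $0<p<1/(1+2\varepsilon)$, Theorems 3 and 8 give
$$\inf_M\dim E^\pm_M(\varepsilon,p)=D(\varepsilon,p).$$
This is the strongest dimension bound that can be added to the non-convergence theorems of [9] while keeping them valid for every universal mixture. At the other extreme, for fixed $\varepsilon$ and $p\to0$, Theorems 2 and 11 give
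$$\sup_M\dim E_M^\pm(\varepsilon,p)=1-p\chi(\varepsilon)+o(p).$$
In both formulas $M$ may range over universal mixtures or over all universal semimeasures, and normalising the predictions makes no difference. For the average squared error, the first-order behaviour is the same for every $M$.

**Open Problems.** Three questions remain.

1. What is $\sup_M\dim E_M^\pm(\varepsilon,p)$ for fixed $p$? We have determined it only to first order at $p=0$.
2. Is the infimum $D(\varepsilon,p)$ attained by some universal semimeasure?
3. What replaces (1) when the fair coin is replaced by another computable measure?

## References

[1] P. Billingsley. *Ergodic Theory and Information.* Wiley, 1965.

[2] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

[3] A. Day. Increasing the gap between descriptional complexity and algorithmic probability. *Transactions of the AMS*, 363(10):5577–5604, 2011.

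[4] R. Downey and D. Hirschfeldt. *Algorithmic Randomness and Complexity.* Springer, 2010.

[5] P. Gács. On the relation between descriptional complexity and algorithmic probability. *Theoretical Computer Science*, 22:71–93, 1983.

[6] G. Hardy, J. Littlewood, and G. Pólya. *Inequalities.* Cambridge University Press, 2nd edition, 1952.

[7] M. Horstein. Sequential transmission using noiseless feedback. *IEEE Transactions on Information Theory*, 9(3):136–143, 1963.

[8] M. Hutter and A. Muchnik. On semimeasures predicting Martin-Löf random sequences. *Theoretical Computer Science*, 382(3):247–261, 2007.

[9] T. Lattimore and M. Hutter. On Martin-Löf (non-)convergence of Solomonoff's universal mixture. *Theoretical Computer Science*, 588:2–15, 2015.

[10] A. Milovanov. Predictions and algorithmic statistics for infinite sequence. arXiv:2005.03467, 2020.

[11] K. Miyabe. An optimal superfarthingale and its convergence over a computable topological space. In *Solomonoff Memorial*, Lecture Notes in Computer Science. Springer, 2011.

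[12] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19(4):385–403, 2008.

[13] O. Shayevitz and M. Feder. Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory*, 57(3):1186–1222, 2011.

[14] A. Shen, V. Uspensky, and N. Vereshchagin. *Kolmogorov Complexity and Algorithmic Randomness.* AMS, 2017.

[15] R. Solomonoff. Complexity-based induction systems: Comparisons and convergence theorems. *IEEE Transactions on Information Theory*, 24(4):422–432, 1978.

[16] V. Vovk. On a randomness criterion. *Soviet Mathematics Doklady*, 35:656–660, 1987.

## Appendix A. Technical Results

**Lemma 14.** *Let $Q$ be a probability measure on $\mathcal B^\infty$ with $\mathrm{KL}(Q\|\lambda)=\Delta<\infty$, and let $g\ge c>0$ be a supermartingale. Let $L,N\ge1$. Draw $Y$ from $Q$ and, independently, $k$ uniformly from $\{0,\dots,N-1\}$. Put $x=Y_{1:k}$. Then*

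(i) $\displaystyle\mathbb E\sum_{y\in\mathcal B^L}\left|Q(y|x)-2^{-L}\right|\le\sqrt{2L\Delta/N}$;

(ii) $\displaystyle\mathbb E\,2^{-L}\sum_{y\in\mathcal B^L}\left|\frac{g(xy)}{g(x)}-1\right|\le\sqrt{\frac{8L}N\left(\Delta+\frac12\ln\frac{g(\epsilon)}c\right)}$.

*Proof.* Split $\{0,\dots,N-1\}$ into at most $L$ residue classes modulo $L$. Within a class $k_1<\dots<k_l$, the windows of length $L$ following these positions are consecutive and disjoint.

(i) By the chain rule, the expected divergences from uniform of the windows in one class sum to at most $\Delta$. Their average over all $k$ is therefore at most $L\Delta/N$. Apply the inequalities of Pinsker and Jensen.

(ii) Let $A(x):=2^{-L}\sum_y\sqrt{g(xy)/g(x)}$, which is at most 1. For one class, the variable
$$\Xi:=\sqrt{g(Y_{1:k_l+L})/g(\epsilon)}\ \prod_{j\le l}A(Y_{1:k_j})^{-1}$$
has $\lambda$-expectation at most 1. Jensen's inequality gives $\mathbb E_Q\ln\Xi\le\Delta$. Using $1-A\le-\ln A$ and $g\ge c$, we get
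$$\mathbb E_Q\sum_{j\le l}\big(1-A(Y_{1:k_j})\big)\le\Delta+\tfrac12\ln(g(\epsilon)/c).$$
Finally, put $v(y)=g(xy)/g(x)$, whose uniform average is at most 1. With norms taken under the uniform law on $\mathcal B^L$,
$$\|v-1\|_1\le\|\sqrt v-1\|_2\,\|\sqrt v+1\|_2\le\sqrt{8(1-A(x))}.$$
Sum over the classes and apply Jensen's inequality. $\square$

**Lemma 15.** *The function $D(\varepsilon,\cdot)$ is continuous, concave and decreasing on $[0,1/(1+2\varepsilon)]$. Let $q:[0,1]\to[0,1]$ be measurable and $\bar q(z)=\frac1z\int_0^zq$. Let $e$ be the Lebesgue measure of $\{z\in(0,1]:|\bar q(z)-\frac12|\ge\varepsilon\}$, and put*
$$\pi:=\max\left\{0,\ e-\frac1\varepsilon\left|\int_0^1q-\frac12\right|\right\}.$$
*Then $\pi\le1/(1+2\varepsilon)$ and $\int_0^1H(q)\le D(\varepsilon,\pi)$.*

*Proof.* The function $J(s):=1-H(\frac12+s)$ is even and convex, with $J(0)=0$. So $wJ(s/w)$ is jointly convex in $(s,w)$ and non-increasing in $w$. We have
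$$1-D(\varepsilon,p)=pJ(\varepsilon)+(1-p)J\left(\frac{\varepsilon p}{1-p}\right).$$
This is continuous and convex in $p$, zero at $p=0$ and positive afterwards. The first claim follows.

For the second, assume $\pi>0$. Let $z\ge e$ be the largest point with $|\bar q(z)-\frac12|\ge\varepsilon$, and put $z':=z-|\int q-\frac12|/\varepsilon\ge\pi$. Then
$$\left|\int_0^z(q-\tfrac12)\right|\ge\varepsilon z,\qquad\left|\int_z^1(q-\tfrac12)\right|\ge\varepsilon z'>0.$$
The second inequality gives $z<1$ and $\varepsilon z'\le(1-z)/2\le(1-z')/2$. Hence $\pi\le z'\le1/(1+2\varepsilon)$. By Jensen's inequality on $[0,z]$ and on $[z,1]$,
$$1-\int H(q)\ge zJ(\varepsilon)+(1-z)J\left(\frac{\varepsilon z'}{1-z}\right)\ge1-D(\varepsilon,z')\ge1-D(\varepsilon,\pi).\qquad\square$$

## Appendix B. Table of Notation

| Symbol | Meaning |
|---|---|
| $\lambda$, $\mathcal R_\lambda$ | Lebesgue measure and its Martin-Löf random sequences |
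| $M$, $U$ | universal semimeasures or mixtures |
| $m$, $u$ | the supermartingales $M/\lambda$ and $U/\lambda$ |
| $\hat U$ | the mass of $U$ that survives to the next square length |
| $\varepsilon$, $p$, $r$ | error size, error frequency, average squared error |
| $E_M^\pm(\varepsilon,p)$ | random sequences with frequent errors |
| $S_M^\pm(r)$ | random sequences with average squared error at least $r$ |
| $D(\varepsilon,p)$ | the dimension bound (1) |
| $\chi(\varepsilon)$ | Chernoff information |
| $q$, $\bar q_b$ | a profile and its running averages |
| $\rho_t$, $P_t$ | posterior matching martingale and output law for the message $t$ |
| $\dim$ | Hausdorff dimension |
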